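\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{Nonparametric regression under arbitrary adversarial attacks:\\ Minimax rate, optimal adaptation and exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Yang (2025) found the minimax rate for estimating a H\"older regression function when an adversary can move every future input along a segment in a common direction. Their adaptive estimator loses a logarithmic factor, and they asked whether this loss is necessary.

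We determine the minimax rate for every measurable attack, every smoothness level and every adversarial $L_q$-risk, with constants that do not depend on the attack. The errors need only have bounded variance. The magnitude of the attack is replaced by an effective magnitude, which measures how much of the input space must be removed before distant inputs can no longer be confused. We then construct one estimator that uses neither the smoothness nor the magnitude and attains the rate of Peng and Yang with no logarithmic loss. Composed with a deterministic map of the input, it is optimal under any given attack. Finally, for the sup-norm risk, smoothness at most one and $\ell_p$-ball attacks, we obtain the exact asymptotic minimax risk throughout the phase transition.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A fitted model that predicts well on clean inputs can fail badly when those inputs are changed slightly and deliberately \citep{Szegedy2014,Goodfellow2015}. Many defenses against such future $X$-attacks have been proposed \citep[see, e.g.,][]{Madry2018}. To judge them, one needs to know the smallest risk that any procedure can achieve under a given attack.

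In nonparametric regression, this question was first studied by \citet{PengYang2024} for the sup-norm risk and additive perturbations. \citet{PengYang2025} then considered $\beta$-H\"older functions on $[0,1]^d$, sub-Gaussian errors and all adversarial $L_q$-risks. They worked with shift-in-at-least-one-direction attacks (SODA). Such an attack moves each input by at most $r$, and it can move every input along a segment of length of order $r$ in one fixed direction. Their main theorem states that the minimax rate is
\begin{equation}\label{eq:Psi}
\Psi_q(r)\triangleq
\begin{cases}
r^{q(1\wedge\beta)}+n^{-\frac{q\beta}{2\beta+d}} & 1\le q<\infty,\\[2pt]
r^{1\wedge\beta}+(\log n/n)^{\frac{\beta}{2\beta+d}} & q=\infty.
\end{cases}
\end{equation}
For unknown $\beta$ and $r$, their estimator loses a logarithmic factor when $q<\infty$. They left open whether this factor can be removed.

Later work has concentrated on balls of constant radius and on $q=2$. \citet{Hou2026} obtained the analogue of (\ref{eq:Psi}) for Sobolev classes, and adapted to the smoothness at the cost of a factor $\log^5n$. \citet{Peng2026} found the minimax rate under a localized sup-norm loss and analyzed several adversarial training methods. That paper also shows that averaging an $L_2$-optimal estimator over balls of radius $r$ gives an adversarially optimal one, which transfers adaptation to $\beta$ when $r$ is known.

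Three questions remain. What is the rate when the perturbation sets vary freely with the input? Is there a price for adapting to both $\beta$ and $r$? And how do the two terms of (\ref{eq:Psi}) combine when constants are not ignored?

\subsection{Contributions}

We answer the first question completely. Call two inputs confusable if the adversary can send them to the same point. Let $m_A(t)$ be the least volume that must be removed so that no two remaining inputs more than $t$ apart are confusable. For every attack $A$ and every $q<\infty$, we show that the minimax risk is of order
\[
\int_0^\infty t^{q(1\wedge\beta)-1}m_A(t)\,dt+n^{-\frac{q\beta}{2\beta+d}},
\]
and we give the corresponding result for $q=\infty$ (Theorem~\ref{theo:rate}). The errors need only have bounded conditional variance, and (\ref{eq:Psi}) is a special case. The proof also describes optimal defenses. Up to constants, the maximal risks of any estimator are matched, under all attacks at once, by one fixed estimator applied after a deterministic map of the input.

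The answer to the second question is no. A single estimator attains $\Psi_q(r)$ for all $\beta\le\beta_{\max}$, all $r$, and all $q\in[1,q_{\max}]\cup\{\infty\}$, where the two upper limits are arbitrary (Theorem~\ref{theo:adaptive}). This settles the open problem of \citet{PengYang2025}.

We answer the third question for $q=\infty$, $\beta\le1$ and $\ell_p$-ball attacks of any radius $r_n\to0$ (Theorem~\ref{theo:exact}). For example, for univariate Lipschitz functions of norm at most $L$, the minimax risk is asymptotic to the root $v>Lr$ of
\begin{equation}\label{eq:cubic}
(v-Lr)^2(v+2Lr)=\frac{L\sigma^2\log n}{\mu_{\min}n}.
\end{equation}
Here $\sigma$ is the noise level and $\mu_{\min}$ is the lower bound on the design density.

\subsection{Other related work}

We draw on two further lines of work.

The first concerns the geometry of attacks. In classification, the optimal adversarial risk has been described by transport between confusable inputs \citep{Bhagoji2019,Pydi2020}. Removing a vertex cover of conflicting training points was used as a defense by \citet{Yang2020}. Our function $m_A$ is a multiscale, label-free relative of these notions. Mapping an attacked input back toward a clean one is known in practice as purification \citep{Samangouei2018,Nie2022}. Our lower bound uses the embedding theorem of \citet{Assouad1983} to extract such a map from any estimator.

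The second concerns estimation without an adversary. \citet{SchmidtHieber2013} truncated empirical wavelet coefficients at data-driven levels to adapt under all $L_q$-losses in the white noise model. We use this truncation idea, with a rule that controls the error at every distance from a test point. Our treatment of heavy tails follows \citet{Devroye2016}. Exact sup-norm constants go back to \citet{Korostelev1993}, and their link with optimal recovery is due to \citet{Donoho1994}; see \citet{Bertin2004} and \citet{Gaiffas2007} for random designs. The proof of Theorem~\ref{theo:exact} follows their scheme, with a two-center kernel suited to the attack.

\subsection{Organization}

Section~\ref{sec:setup} sets up the problem and defines the effective magnitude. Section~\ref{sec:rate} states the minimax rate, constructs the estimators and gives the exact constant. The lower bounds are proved in Section~\ref{sec:proof}, and Section~\ref{sec:discuss} is a discussion. The upper bounds are proved in the Appendix.

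\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Let $\Omega=[0,1]^d$, and let $\lambda$ be Lebesgue measure. For vectors, $\|\cdot\|$ is the Euclidean norm, $B_p(x,r)$ is the closed $\ell_p$-ball for $0<p\le\infty$, and $e_i$ is the $i$-th coordinate vector. For functions on $\Omega$, put $\|g\|_\nu=(\int_\Omega|g|^\nu)^{1/\nu}$ when $0<\nu<\infty$, and let $\|g\|_\infty$ be the supremum of $|g|$ over all points. We write $a_+=a\vee0$ and $[a]_t=(-t)\vee(a\wedge t)$. Throughout, $\alpha\triangleq1\wedge\beta$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on fixed parameters such as $d,\beta,q,L,\sigma,\mu_{\min},\mu_{\max},\beta_{\max},q_{\max}$. They do not depend on $n$, the attack or the distribution. Risk bounds hold for $n\ge n_0$, where $n_0$ is such a constant. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

\subsection{Model and data}

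We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of a pair $(X,Y)\in\Omega\times\R$ with
\[
Y=f(X)+\xi,\qquad \E(\xi\mid X)=0.
\]
The input $X$ has a density $\mu$ with $\mu_{\min}\le\mu\le\mu_{\max}$ on $\Omega$, where $0<\mu_{\min}<1<\mu_{\max}$. An estimator is a Borel function of the input and the sample.

\subsection{Adversarial $L_q$-risks}

An \emph{attack} is any assignment $x\mapsto A(x)$ such that $x\in A(x)\subseteq\Omega$ and the graph $\{(x,y):y\in A(x)\}$ is Borel. As in \citet{PengYang2025}, the risk of an estimator $\tilde f$ is
\[
R_{A,q}(\tilde f,f)\triangleq
\begin{cases}
\E\sup_{y\in A(X)}|\tilde f(y)-f(X)|^q & 1\le q<\infty,\\[2pt]
\E\sup_{x\in\Omega}\sup_{y\in A(x)}|\tilde f(y)-f(x)| & q=\infty,
\end{cases}
\]
where $X$ is independent of the sample. These suprema have analytic superlevel sets, so they are universally measurable \citep[Theorem~21.10]{Kechris1995}.

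\subsection{Basic definitions}

\begin{definition}[Distribution classes]
Let $\ell_\beta$ be the largest integer strictly smaller than $\beta>0$. The class $\cF(\beta,L)$ consists of the $\ell_\beta$ times continuously differentiable functions on $\Omega$ with
\[
\max_{|s|\le\ell_\beta}\|\partial^sf\|_\infty+\max_{|s|=\ell_\beta}\sup_{x\ne z}\frac{|\partial^sf(x)-\partial^sf(z)|}{\|x-z\|^{\beta-\ell_\beta}}\le L.
\]
Fix $L,\sigma>0$. Let $\cP_2(\beta)$ be the set of distributions as above with $f\in\cF(\beta,L)$ and $\E(\xi^2\mid X)\le\sigma^2$. Let $\cP(\beta)\subseteq\cP_2(\beta)$ be the subset for which $\E(e^{t\xi}\mid X)\le e^{t^2\sigma^2/2}$ for all $t\in\R$.
\end{definition}

Every $f\in\cF(\beta,L)$ satisfies $|f(x)-f(y)|\le\sqrt d\,L\|x-y\|^\alpha$.

\begin{definition}[Effective magnitude]
Inputs $x,x'$ are \emph{confusable} if $A(x)\cap A(x')\ne\emptyset$. A Borel set $S\subseteq\Omega$ is a \emph{$t$-cover} if it contains at least one member of every confusable pair with $\|x-x'\|>t$. Put
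\[
m_A(t)\triangleq\inf\{\lambda(S):S\text{ is a $t$-cover}\},\qquad
\rho_\nu(A)\triangleq\Big(\int_0^\infty\nu t^{\nu-1}m_A(t)\,dt\Big)^{1/\nu}
\]
for $0<\nu<\infty$. Let $\rho_\infty(A)$ be the supremum of $\|x-x'\|$ over confusable pairs.
\end{definition}

The function $m_A$ is nonincreasing and vanishes for $t\ge\rho_\infty(A)$. It depends on the attack alone.

\begin{definition}[Purifier]
A \emph{purifier} is a nonrandom Borel map $T:\Omega\to\Omega$. Its error under $A$ is
\[
\Delta_{A,T}(x)\triangleq\sup_{y\in A(x)}\|T(y)-x\|.
\]
When $T$ is the identity we write $r_A(x)$ for this quantity. The magnitude of $A$ is $\|r_A\|_\infty$.
\end{definition}

If $x,x'$ are confusable, then $\|x-x'\|\le\Delta_{A,T}(x)+\Delta_{A,T}(x')$. So every Borel set containing $\{\Delta_{A,T}>t/2\}$ is a $t$-cover, and $m_A(t)\le\lambda\{2\Delta_{A,T}>t\}$. Consequently, for every purifier,
\begin{equation}\label{eq:easy}
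\rho_\nu(A)\le2\|\Delta_{A,T}\|_\nu,\qquad0<\nu\le\infty.
\end{equation}

\section{Minimax rate of convergence}\label{sec:rate}

Our main result says that (\ref{eq:Psi}) holds for every attack once $r$ is replaced by the effective magnitude.

\begin{theorem}[Minimax rate under an arbitrary attack]\label{theo:rate}
Let $\beta>0$ and $1\le q\le\infty$, and let $\cP$ be either $\cP(\beta)$ or $\cP_2(\beta)$. Uniformly over all attacks $A$,
\[
\inf_{\tilde f}\sup_{\cP}R_{A,q}(\tilde f,f)\asymp\Psi_q\big(\rho_{q\alpha}(A)\big)\asymp
\begin{cases}
\displaystyle\int_0^\infty t^{q\alpha-1}m_A(t)\,dt+n^{-\frac{q\beta}{2\beta+d}} & q<\infty,\\[8pt]
\rho_\infty(A)^\alpha+(\log n/n)^{\frac{\beta}{2\beta+d}} & q=\infty.
\end{cases}
\]
\end{theorem}

The theorem follows from Theorems~\ref{theo:upper} and~\ref{theo:lower} below. For $q=\infty$, the attack term is a direct extension of the one found by \citet{PengYang2024} for additive attacks. The main novelty lies in finite $q$, which we illustrate with three examples.

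\begin{example}[One shift suffices]\label{ex:soda}
Let $A$ have magnitude $r$. Suppose that $x+\delta\in A(x)$ whenever $x,x+\delta\in\Omega$, for some vector with $\|\delta\|\ge cr$ and $\sum_i|\delta_i|\le1/2$. These $x$ form a set of measure at least $1/2$. For $t<\|\delta\|$, a $t$-cover contains $x$ or $x+\delta$ for each of them, so $m_A(t)\ge1/4$. Together with (\ref{eq:easy}), this gives $\rho_\nu(A)\asymp r$.

A SODA allows all shifts $kv$ with $0\le k\le c_0r$ that stay in $\Omega$, for a unit vector $v$ and a constant $c_0\in(0,1]$. Since $r\le\sqrt d$, we may take $\delta=c_0rv/(2d)$. This recovers Theorem~1 of \citet{PengYang2025}.
\end{example}

\begin{example}[Input-dependent radii]\label{ex:radii}
Let $A(x)=\Omega\cap B_p(x,r(x))$ for any Borel function $r:\Omega\to[0,1/2]$. If $r(x)\ge2t$, then $x$ is confusable with one of $x\pm2te_1$. Hence $m_A(t)\ge\lambda\{r\ge2t\}/3$, and $\rho_\nu(A)\asymp\|r\|_\nu$ by (\ref{eq:easy}). For finite $q$, the rate is
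\[
\int_\Omega r(x)^{q\alpha}\,dx+n^{-\frac{q\beta}{2\beta+d}}.
\]
\end{example}

\begin{example}[A large attack that does little harm]\label{ex:shrink}
Let $A_1(x)=\{x,\epsilon x\}$ with $0<\epsilon\le1/2$. The cube $[0,\epsilon]^d$ is a $t$-cover for every $t$. Conversely, for $t\le1/4$ a $t$-cover $S$ contains $x$ or $\epsilon x$ whenever $x_1>1/2$, so $(1+\epsilon^{-d})\lambda(S)\ge1/2$. For finite $q$, the rate is therefore
\[
\epsilon^d+n^{-\frac{q\beta}{2\beta+d}},
\]
although half of the inputs can be moved by more than $1/4$. So the sizes of the perturbations do not determine the rate.

The same cube is a cover for $A_2(x)=\{x,\epsilon(\mathbf1-x)\}$, where $\mathbf 1=(1,\ldots,1)^\top$. Under $A=A_1\cup A_2$, however, $x$ and $\mathbf1-x$ are confusable, so $m_A(1/2)\ge1/4$. Since $R_{A,q}\le R_{A_1,q}+R_{A_2,q}$, no estimator is uniformly consistent under both $A_1$ and $A_2$, even as $\epsilon\to0$. In general, then, an optimal estimator must use some knowledge of the attack.
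\end{example}

\subsection{Minimax-optimal estimators via purification}\label{sec:estimator}

Our estimator has two parts. The first uses the data but not the attack, and the second uses the attack but not the data. Fix any $\beta_{\max}>0$ and $2\le q_{\max}<\infty$.

\subsubsection{Robust local polynomial estimators}

We begin with a mean estimator of the type introduced by \citet{Devroye2016}. Suppose we are given $m$ real observations and a bound $B$. For $k=1,\ldots,m$, let $M_k$ be a median of the averages over $k$ disjoint blocks of $\lfloor m/k\rfloor$ observations. Let $I_k$ be the closed interval with center $M_k$ and half-length $3B\sqrt{k/m}$. The \emph{robust mean} is the midpoint of $[-B,B]\cap\bigcap_{i=k}^mI_i$, for the smallest $k\in\{1,\ldots,m+1\}$ that makes this set nonempty.

Let $\cQ_j$ be the partition of $\Omega$ into $N_j=2^{jd}$ dyadic cubes, and put $s_j=\sqrt{N_j/n}$. Let $J$ be the largest integer with $N_J\le n/\log^2n$. Let $\cC_j$ be the event that every cube of $\cQ_j$ contains at least $\mu_{\min}n/(2N_j)$ design points. Then $\cC_J\subseteq\cC_j$ for $j\le J$.

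Fix an orthonormal basis in $L_2(\Omega)$ of the polynomials of degree at most $\ell_{\beta_{\max}}$. Rescaling its argument gives a vector $U_Q$ of polynomials that are orthonormal for the uniform distribution on $Q\in\cQ_j$. On $Q$ we have $\|U_Q\|\le u_0$ for a constant $u_0$. Put
\[
G_Q=\E[U_Q(X)U_Q(X)^\top\mid X\in Q],\qquad b_Q=\E[YU_Q(X)\mid X\in Q].
\]
The eigenvalues of $G_Q$ are at least $\kappa=\mu_{\min}/\mu_{\max}$.

On $\cC_j$, estimate each entry of $G_Q$ and $b_Q$ by the robust mean based on the observations in $Q$, with $B=u_0^2\vee u_0\sqrt{L^2+\sigma^2}$. Call the resulting vector $\hat b_Q$. Let $\hat G_Q$ be the Frobenius projection of the resulting matrix onto the convex set of symmetric matrices with eigenvalues at least $\kappa$. Define
\[
\hat f_j=U_Q^\top\hat G_Q^{-1}\hat b_Q\quad\text{on each }Q\in\cQ_j.
\]

\subsubsection{Multiscale truncation}

If $\cC_J$ fails, set $\hat f=0$. Otherwise proceed as follows.
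\begin{description}
\item[Step 1:] For $j=0,\ldots,J$, form the increments $\hat g_j=\hat f_j-\hat f_{j-1}$, where $\hat f_{-1}=0$. Put $a_Q=\sup_Q|\hat g_j|$ for $Q\in\cQ_j$.
\item[Step 2:] Choose the truncation levels
\begin{equation}\label{eq:level}
\hat t_j=\min\bigg\{t\ge0:\frac1{N_j}\sum_{Q\in\cQ_j}\exp\bigg(\frac{(a_Q-t)_+^2}{\tau^2s_j^2}\bigg)\le3\bigg\}.
\end{equation}
\item[Step 3:] Output $\hat f=\sum_{j=0}^J[\hat g_j]_{\hat t_j}$.
\end{description}
The constant $\tau$ is fixed in Lemma~\ref{lem:noise}. The estimator $\hat f$ depends on $d,L,\sigma,\mu_{\min},\mu_{\max},\beta_{\max}$ and $q_{\max}$. It does not depend on $\beta$, $q$ or $A$.

\subsubsection{Purified estimators}

The next lemma shows that (\ref{eq:easy}) is sharp for all $\nu$ at once.

\begin{lemma}\label{lem:purifier}
Every attack $A$ has a purifier $T_A$ such that $\|\Delta_{A,T_A}\|_\nu\le C_{d,\nu}\,\rho_\nu(A)$ for all $0<\nu\le\infty$.
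\end{lemma}

\begin{theorem}[Minimax upper bound]\label{theo:upper}
Let $0<\beta\le\beta_{\max}$ and $q\in[1,q_{\max}]\cup\{\infty\}$. Uniformly over attacks $A$ and purifiers $T$,
\[
\sup_{\cP_2(\beta)}R_{A,q}(\hat f\circ T,f)\lesssim\Psi_q\big(\|\Delta_{A,T}\|_{q\alpha}\big).
\]
In particular, $\hat f\circ T_A$ attains the rate of Theorem~\ref{theo:rate} for all these $\beta$ and $q$ simultaneously.
\end{theorem}

\subsection{Data-driven adaptive estimator}

Theorem~\ref{theo:upper} rests on a bound for the error of $\hat f$ at every distance from a test point. This bound also solves the adaptation problem.

\begin{theorem}[Adaptive upper bound]\label{theo:adaptive}
Let $0<\beta\le\beta_{\max}$ and $h=n^{-1/(2\beta+d)}$. For every distribution in $\cP_2(\beta)$ there is a random function $\Gamma\ge0$ with $\E\|\Gamma\|_{q_{\max}}^{q_{\max}}\lesssim h^{\beta q_{\max}}$ such that
\begin{equation}\label{eq:pathwise}
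|\hat f(y)-f(y)|\le\Gamma(x)+C\bigg[\frac{\log(e+\|x-y\|/h)}{n}\bigg]^{\frac{\beta}{2\beta+d}}\quad\text{for all }x,y\in\Omega.
\end{equation}
Moreover, for all $r\ge0$ and $q\in[1,q_{\max}]\cup\{\infty\}$,
\begin{equation}\label{eq:adaptive}
\sup_{\cP_2(\beta)}\ \sup_{A:\|r_A\|_\infty\le r}R_{A,q}(\hat f,f)\lesssim\Psi_q(r).
\end{equation}
\end{theorem}

The bound (\ref{eq:adaptive}) removes the logarithmic loss from Theorem~3 of \citet{PengYang2025}. More generally, Theorem~\ref{theo:upper} with the identity purifier shows that $\hat f$ itself is optimal for all the attacks in Examples~\ref{ex:soda} and~\ref{ex:radii}.

Taking the supremum of (\ref{eq:pathwise}) over $\|y-x\|\le r$ also bounds the localized squared sup-norm risk of $\hat f$ by a multiple of $[\log(e+r/h)/n]^{2\beta/(2\beta+d)}$. For $r\le1$ this is the minimax rate in Proposition~1 of \citet{Peng2026}. It is attained here without knowledge of $\beta$ or $r$.

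\subsection{Exact constant under the sup-norm risk}

Let $0<\beta\le1$ and $A(x)=\Omega\cap B_p(x,r)$. For $v\ge0$, define
\[
K_{v,x,x'}(z)\triangleq\Big(v-\frac L2\|z-x\|^\beta-\frac L2\|z-x'\|^\beta\Big)_+,\qquad
\varepsilon_n^2\triangleq\frac{2\sigma^2\log n}{(2\beta+d)\mu_{\min}n}.
\]
Near a face of codimension $k$, the cube looks like $O_k=[0,\infty)^k\times\R^{d-k}$. Let $\Pi_k$ be the set of pairs $(x,x')$ in $O_k$ such that $x,x'\in B_p(y,r)$ for some $y\in O_k$. Call $v$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\inf_{(x,x')\in\Pi_k}\int_{O_k}K_{v,x,x'}^2\le(d-k)\varepsilon_n^2\quad\text{for some }k\in\{0,\ldots,d-1\}.
\end{equation}
Let $v_n$ be the supremum of the admissible values.

\begin{theorem}[Exact minimax risk]\label{theo:exact}
Let $0<\beta\le1$ and $0<p\le\infty$, and let $r=r_n\ge0$ be any sequence tending to zero. Then
\[
\inf_{\tilde f}\sup_{\cP(\beta)}R_{A,\infty}(\tilde f,f)\sim v_n.
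\]
If $p\le2$, then $v_n$ is the unique solution of
\begin{equation}\label{eq:explicit}
\int_{\R^d}\Big(v-\frac L2\|z-re_d\|^\beta-\frac L2\|z+re_d\|^\beta\Big)_+^2dz=\frac{2^d\sigma^2\log n}{(2\beta+d)\mu_{\min}n}.
\end{equation}
\end{theorem}

For $d=1$ and $r=0$, equation (\ref{eq:explicit}) gives the constant of \citet{Korostelev1993}, with $n$ replaced by $\mu_{\min}n$. For $d=\beta=1$, it reduces to (\ref{eq:cubic}). The factor $2^d$ arises because the least favorable inputs lie along the edges of the cube.

\section{Proof of main results}\label{sec:proof}

This section contains the lower bounds. The first of them turns an arbitrary estimator into a purifier.

\begin{theorem}[Minimax lower bound]\label{theo:lower}
Let $\beta>0$. For every estimator $\tilde f$ there is a purifier $T$ such that, for every attack $A$ and every $1\le q\le\infty$,
\[
\sup_{\cP(\beta)}R_{A,q}(\tilde f,f)\gtrsim\Psi_q\big(\|\Delta_{A,T}\|_{q\alpha}\big)\gtrsim\Psi_q\big(\rho_{q\alpha}(A)\big).
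\]
The constants do not depend on $\tilde f$.
\end{theorem}

Theorem~\ref{theo:rate} follows by combining this with Theorem~\ref{theo:upper}, with $\beta_{\max}$ and $q_{\max}$ large enough. Since $T$ does not depend on $A$, we also obtain
\begin{equation}\label{eq:complete}
\sup_{\cP_2(\beta)}R_{A,q}(\hat f\circ T,f)\lesssim\sup_{\cP(\beta)}R_{A,q}(\tilde f,f)\quad\text{for all attacks }A.
\end{equation}

\subsection{Construction of base distributions}

Finitely many regression functions will serve for all attacks and all scales.

\begin{lemma}\label{lem:embed}
There are constants $N$ and $c>0$, and functions $\phi_1,\ldots,\phi_N\in\cF(\beta,L)$, such that
\[
\max_{k\le N}|\phi_k(x)-\phi_k(x')|\ge c\|x-x'\|^\alpha\quad\text{for all }x,x'\in\Omega.
\]
\end{lemma}

\begin{proof}
For $\beta\ge1$, take $\phi_k(x)=Lx_k/2$ for $k\le d$. For $\beta<1$, we use the theorem of \citet{Assouad1983}: if $(M,\mathsf d)$ is a doubling metric space and $0<\beta<1$, then $(M,\mathsf d^\beta)$ has a bi-Lipschitz embedding into some $\R^N$. Apply it to the Euclidean cube. The coordinates of the embedding are bounded and $\beta$-H\"older, so a small multiple of each lies in $\cF(\beta,L)$.
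\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Truncating $\tilde f$ to $[-L,L]$ increases none of the risks, so assume $|\tilde f|\le L$. Let $\E_k$ denote expectation under the uniform design, $N(0,\sigma^2)$ errors and regression function $\phi_k$. Put $\bar\phi_k(y)=\E_k\tilde f(y)$. Let $T(y)$ be the lexicographically smallest minimizer over $z\in\Omega$ of $\max_k|\bar\phi_k(y)-\phi_k(z)|$. The criterion is Borel in $y$ and continuous in $z$, and $\Omega$ is compact, so $T$ is Borel.

By Lemma~\ref{lem:embed} and the minimizing property, for all $x,y\in\Omega$,
\[
c\|T(y)-x\|^\alpha\le\max_k|\phi_k(T(y))-\phi_k(x)|\le2\max_k|\bar\phi_k(y)-\phi_k(x)|.
\]
Hence, for every attack,
\[
c\,\Delta_{A,T}(x)^\alpha\le2\max_k\E_k\sup_{y\in A(x)}|\tilde f(y)-\phi_k(x)|.
\]
Write $R^*=\sup_{\cP(\beta)}R_{A,q}(\tilde f,f)$. For finite $q$, Jensen's inequality and integration over $x$ give $c^q\|\Delta_{A,T}\|_{q\alpha}^{q\alpha}\le2^qNR^*$. For $q=\infty$, taking the supremum over $x$ gives $c\|\Delta_{A,T}\|_\infty^\alpha\le2R^*$.

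Since $x\in A(x)$, the quantity $R^*$ is also at least the minimax risk without an attack. With the uniform design and Gaussian errors, that risk is at least a constant multiple of $\Psi_q(0)$ \citep{Stone1982,Tsybakov2009}. This proves the first inequality. The second is (\ref{eq:easy}).
\end{proof}

\subsection{Lower bound with the exact constant}\label{sec:exact_lower}

We now work in the setting of Theorem~\ref{theo:exact}. Put $b=(\log n/n)^{1/(2\beta+d)}$, and let $D\asymp r$ be the Euclidean diameter of $B_p(0,r)$. Since $t\mapsto t^\beta$ is subadditive, $K_{v,x,x'}$ vanishes identically when $v\le L\|x-x'\|^\beta/2$. So $LD^\beta/2$ is admissible. Taking $x=x'$ shows that a small multiple of $b^\beta$ is admissible too. Subadditivity also gives, for $\|x-x'\|\le D$,
\begin{equation}\label{eq:cone}
K_{v,x,x'}(z)\ge\big(v-LD^\beta/2-L\|z-x\|^\beta\big)_+.
\end{equation}
For $x\in O_k$, the square of the right side has integral at least $c(v-LD^\beta/2)_+^{(2\beta+d)/\beta}$ over $O_k$. Therefore
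\begin{equation}\label{eq:vn}
(LD^\beta/2)\vee cb^\beta\le v_n\le LD^\beta/2+Cb^\beta.
\end{equation}
By passing to subsequences, it suffices to treat two cases.

\medskip\noindent\textsc{The case where $r/b\to\infty$.}
Here $v_n\sim LD^\beta/2$. Choose $x,x'$ at distance $D$ in the $\ell_p$-ball of radius $r$ around the center of $\Omega$. The function $f(z)=L(1+D^\beta)^{-1}(D^\beta-\|z-x\|^\beta)_+$ belongs to $\cF(\beta,L)$. As $x$ and $x'$ are confusable, every estimator has loss at least $[f(x)-f(x')]/2\sim v_n$.

\medskip\noindent\textsc{The case where $r=O(b)$.}
Here $v_n\asymp b^\beta$. Fix $\eta\in(0,1/2)$ and an admissible $v\ge[(1-\eta)v_n]\vee(LD^\beta/2)$. Put $\varrho=(2v/L)^{1/\beta}$, so that $D\le\varrho\asymp b$. Choose $k<d$ and $(x,x')\in\Pi_k$, with associated point $y\in O_k$, such that
\begin{equation}\label{eq:near}
\int_{O_k}K_{v,x,x'}^2\le(1+\eta)(d-k)\varepsilon_n^2.
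\end{equation}
The kernel vanishes outside $B_2(x,\varrho)$. If $x_i>\varrho$ for some $i\le k$, the constraint $z_i\ge0$ does not affect the integral. We can then permute coordinates and lower $k$ by one, and (\ref{eq:near}) still holds. So assume $x_i\le\varrho$ for $i\le k$. After a translation, assume also that $x_i=2\varrho$ for $i>k$.

Fix $a>0$ small enough that some density between $\mu_{\min}$ and $\mu_{\max}$ equals $\mu_{\min}$ on $[0,a]^d$. We use this density and $N(0,\sigma^2)$ errors. Consider the $M\asymp b^{-(d-k)}$ cells
\[
Q_m=[0,4\varrho]^k\times\prod_{i>k}[4\varrho m_i,4\varrho(m_i+1)],\qquad m_i\in\{0,1,\ldots\},
\]
that lie in $[0,a]^d$. Let $\pi$ fix the first $k$ coordinates and replace each other coordinate $z_i$ by $\dist(z_i,8\varrho\mathbb Z)$. This map is $1$-Lipschitz. It takes each cell onto $[0,4\varrho]^d$ by a translation and coordinate reflections.

Let $x_m,x_m',y_m$ be the preimages of $x,x',y$ in $Q_m$, and put $K_m=K_{v,x_m,x_m'}$. Then $y_m\in A(x_m)\cap A(x_m')$. The supports of the $K_m$ are at least $2\varrho$ apart. Every point of $\Omega\setminus Q_m$ is at distance at least $\varrho$ from both $x_m$ and $x_m'$. For $\omega\in\{-1,1\}^M$, define
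\[
f_0(z)=\frac L2\big(\|\pi(z)-x'\|^\beta-\|\pi(z)-x\|^\beta\big),\qquad f_\omega=f_0+\sum_m\omega_mK_m.
\]

The function $f_0$ has H\"older constant at most $L$, and $|f_0|\le LD^\beta/2\le v$. On $\Omega$ we have
\begin{equation}\label{eq:envelope}
f_0+K_m=f_0\vee\big(v-L\|\cdot-x_m\|^\beta\big),\qquad
f_0-K_m=f_0\wedge\big(-v+L\|\cdot-x_m'\|^\beta\big).
\end{equation}
Indeed, on $Q_m$ these identities follow by substitution, and off $Q_m$ all four expressions equal $f_0$. Thus $f_0\pm K_m$ have H\"older constant at most $L$, and $|f_\omega|\le v$. Two points at distance at most $\varrho$ meet at most one of the supports. At two points farther apart, the values of $f_\omega$ differ by at most $2v=L\varrho^\beta$. So $f_\omega$ has H\"older constant at most $L$. Since $v\to0$, we get $(1-\eta)f_\omega\in\cF(\beta,L)$ for large $n$.

Let the regression function be $(1-\eta)f_\omega$, with $\omega$ uniformly distributed. By (\ref{eq:envelope}), $f_\omega(x_m)=v$ if $\omega_m=1$, and $f_\omega(x_m')=-v$ if $\omega_m=-1$. So the loss of $\tilde f$ is at least $(1-\eta)v$ unless $\omega_m\tilde f(y_m)>0$ for every $m$. Given the design, the signs are observed in independent Gaussian experiments. The conditional probability of recovering all of them is therefore at most
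\[
\prod_m\Phi\big(\sqrt{\Sigma_m}\big),\qquad\Sigma_m=\frac{(1-\eta)^2}{\sigma^2}\sum_{i=1}^nK_m(X_i)^2,
\]
where $\Phi$ is the standard normal distribution function.

Put $\theta=(d-k)/(2\beta+d)$. By (\ref{eq:near}), $\E\Sigma_m\le2(1-\eta)(1-\eta^2)\theta\log n$. The variance of $\Sigma_m$ is at most $v^2\sigma^{-2}\E\Sigma_m\to0$. By the inequalities of Chebyshev and Markov, with probability tending to one, at least half of the $\Sigma_m$ are at most $2(1-\eta)\theta\log n$. On this event the product is at most
\[
\exp\big(-cMn^{-(1-\eta)\theta}/\sqrt{\log n}\big),
\]
which tends to zero because $M\asymp(n/\log n)^\theta$. The minimax risk is thus at least $(1-o(1))(1-\eta)^2v_n$. Letting $\eta\downarrow0$ proves the lower bound in Theorem~\ref{theo:exact}.\qed

\section{Discussion}\label{sec:discuss}

Over H\"older classes, the minimax rate depends on an attack only through the pairs of inputs that it can confuse. Estimation and defense can be carried out separately at the cost of a constant factor. By (\ref{eq:complete}), this remains true when the attack is only known to lie in a given family. The family admits a common rate-optimal estimator exactly when it admits one of the form $\hat f\circ T$. For the family of SODAs the identity map works, and so adaptation is free.

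Several problems remain. We have not determined the exact constant for finite $q$ or for $\beta>1$, and the estimator attaining it uses $\beta$, $p$ and $r$. Our constants in Theorem~\ref{theo:rate} depend on the dimension. Finally, Lemma~\ref{lem:purifier} is an existence result, and it would be useful to know for which attacks a good purifier can be computed efficiently.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Proof of Theorems~\ref{theo:upper} and~\ref{theo:adaptive}}

\subsection{Notation}

Fix a distribution in $\cP_2(\beta)$. Define $f_j=U_Q^\top G_Q^{-1}b_Q$ on each $Q\in\cQ_j$, and put $g_j=f_j-f_{j-1}$ with $f_{-1}=0$. On each cube, the linear map $f\mapsto f_j$ reproduces polynomials of degree $\ell_\beta$ and has norm at most $u_0^2/\kappa$ for the supremum norm. Taylor's theorem therefore gives
\begin{equation}\label{eq:bias}
\|f_j-f\|_\infty+\|g_j\|_\infty\lesssim2^{-j\beta}.
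\end{equation}
The Chernoff bound for binomial variables gives
\begin{equation}\label{eq:design}
\PP(\cC_J^c)\le n\exp(-\mu_{\min}\log^2n/8).
\end{equation}
For $Q\in\cQ_j$, let $Z_Q=s_j^{-1}\sup_Q|\hat f_j-f_j|$ on $\cC_j$, and $Z_Q=0$ otherwise. Put
\[
W_j=\frac1{N_j}\sum_{Q\in\cQ_j}\exp(4Z_Q^2/\tau^2),\qquad W_{-1}=1,\qquad k_0=\lceil2q_{\max}\rceil.
\]

\subsection{Technical lemmas}

\begin{lemma}\label{lem:mean}
Let $\hat w$ be the robust mean of $m$ independent copies of a variable $w$ with $\E w^2\le B^2$. For every integer $k\ge1$,
\[
\PP\big(|\hat w-\E w|>6B\sqrt{k/m}\big)\le9e^{-k/8}.
\]
\end{lemma}

\begin{proof}
For $k>m$ the event is empty, since $|\hat w-\E w|\le2B$. Let $k\le i\le m$. Each block average used for $M_i$ has variance at most $2B^2i/m$. So it deviates from $\E w$ by more than $3B\sqrt{i/m}$ with probability at most $1/4$. Hoeffding's inequality gives $\PP(\E w\notin I_i)\le e^{-i/8}$. Hence, with probability at least $1-9e^{-k/8}$, the point $\E w$ lies in all of $I_k,\ldots,I_m$. Then the index selected by the robust mean is at most $k$, and both $\hat w$ and $\E w$ lie in $I_k$.
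\end{proof}

\begin{lemma}\label{lem:noise}
There is a constant $\tau$, not depending on $\beta$, such that $\E W_j^{2k_0}\le2$ and $\PP(W_j>3)\lesssim N_j^{-k_0}$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
Condition on the cube of $\cQ_j$ to which each $X_i$ belongs. This determines $\cC_j$, and $W_j=1$ if $\cC_j$ fails. Suppose that it holds. The samples in different cubes are then independent. The sample in $Q$ consists of at least $\mu_{\min}/(2s_j^2)$ independent draws from the law of $(X,Y)$ given $X\in Q$.

Put $\vartheta_Q=G_Q^{-1}b_Q$, so that $\|\vartheta_Q\|\le u_0L/\kappa$. We have
\[
\hat G_Q^{-1}\hat b_Q-\vartheta_Q=\hat G_Q^{-1}\big[(\hat b_Q-b_Q)-(\hat G_Q-G_Q)\vartheta_Q\big].
\]
The operator norm of $\hat G_Q^{-1}$ is at most $1/\kappa$, and the projection does not increase the Frobenius distance to $G_Q$. Applying Lemma~\ref{lem:mean} to each entry gives the conditional bound $\PP(Z_Q>C\sqrt k)\le Ce^{-k/8}$ for all $k\ge1$. So there is a constant $K_0$, not depending on $\beta$, such that $\exp(Z_Q^2/K_0^2)$ has conditional mean at most $2$.

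Set $\tau=K_0\sqrt{8k_0}$. The terms of $W_j$ are then conditionally independent, and their moments of order $2k_0$ are at most $2$. Jensen's inequality gives the first claim. The conditional mean of $W_j$ is at most $2$, and by the Marcinkiewicz--Zygmund inequality its centered moment of order $2k_0$ is at most $CN_j^{-k_0}$. Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purifier}]
\textsc{Choosing the covers.}
Put $t_k=\sqrt d\,2^{-k}$ for $k\ge0$. If $t_k\ge\rho_\infty(A)$, let $S_k=\emptyset$; in particular $S_0=\emptyset$. Otherwise, choose a $t_k$-cover $S_k$ with $\lambda(S_k)\le2m_A(t_k)$. This is possible even when $m_A(t_k)=0$, because the upper limit of a sequence of covers with summable measures is a cover of measure zero.

\textsc{Working at one scale.}
Fix $k$ and a coordinate $i$. For each integer $m\ge0$, consider the sets
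\[
\bigcup\{A(x):x\notin S_k,\ x_i\le mt_k\}\quad\text{and}\quad\bigcup\{A(x):x\notin S_k,\ x_i>(m+1)t_k\}.
\]
They are analytic, being projections of Borel sets. They are disjoint because $S_k$ is a $t_k$-cover. Lusin's theorem states that disjoint analytic sets can be separated by a Borel set \citep[Theorem~14.7]{Kechris1995}. So some Borel set $F_m$ contains the first and misses the second. We take $F_m=\Omega$ when $mt_k\ge1$.

Let $m(y)$ be the least $m$ with $y\in F_m$, and let the $i$-th coordinate of $P_k(y)$ be $1\wedge m(y)t_k$. If $x\notin S_k$ and $y\in A(x)$, then $(m(y)-1)t_k<x_i\le(m(y)+1)t_k$. Hence $P_k:\Omega\to\Omega$ is Borel and
\begin{equation}\label{eq:onescale}
\|P_k(y)-x\|_\infty\le t_k\quad\text{for }x\notin S_k,\ y\in A(x).
\end{equation}

\textsc{Combining the scales.}
Let $T_0=P_0$. For $k\ge1$, let $T_k(y)$ be the coordinatewise projection of $P_k(y)$ onto the box $\Omega\cap B_\infty(T_{k-1}(y),t_{k-1})$. The maps $T_k$ converge uniformly to a Borel map $T_A$, and $\|T_A(y)-T_k(y)\|_\infty\le2t_k$.

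Let $x\notin S_0\cup\cdots\cup S_k$ and $y\in A(x)$. Then $\|T_k(y)-x\|_\infty\le t_k$ by induction. Indeed, the induction hypothesis places $x$ in the box, so the projection preserves (\ref{eq:onescale}). Therefore $\Delta_{A,T_A}(x)\le3\sqrt d\,t_k$.

It follows that $\Delta_{A,T_A}(x)=0$ if $x$ lies in no $S_k$, and that $\Delta_{A,T_A}(x)\le6\sqrt d\,t_k$ if $k$ is the first index with $x\in S_k$. Since $S_k\ne\emptyset$ implies $t_k<\rho_\infty(A)$, this proves the lemma for $\nu=\infty$. For finite $\nu$,
\[
\|\Delta_{A,T_A}\|_\nu^\nu\le2(6\sqrt d)^\nu\sum_{k\ge1}t_k^\nu m_A(t_k)\le\frac{2(6\sqrt d)^\nu}{1-2^{-\nu}}\,\rho_\nu(A)^\nu,
\]
where the last step uses $m_A\ge m_A(t_k)$ on $[t_{k+1},t_k]$.
\end{proof}

\subsection{Proof of the bound (\ref{eq:pathwise})}

Write $q=q_{\max}$, $\bar W_j=(W_j+W_{j-1})/2$ and $\cE_j=\{\bar W_j\le3\}$. On $\cC_J$, define
\[
E_j=[\hat g_j]_{\hat t_j}-g_j,\qquad\zeta_Q=\sup_Q|\hat g_j-g_j|,\qquad u_Q=\sup_Q|E_j|\qquad(Q\in\cQ_j).
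\]
Then $\hat f-f=\sum_{j\le J}E_j+(f_J-f)$.

We have $\zeta_Q\le s_j(Z_Q+Z_{Q'})$, where $Q'$ is the parent of $Q$, and $Z_{Q'}=0$ if $j=0$. We also have $u_Q\le(a_Q-\hat t_j)_++\zeta_Q$. The convexity of $t\mapsto e^{t^2}$ and (\ref{eq:level}) give
\begin{equation}\label{eq:orlicz}
\frac1{N_j}\sum_{Q\in\cQ_j}\exp\Big(\frac{\zeta_Q^2}{\tau^2s_j^2}\Big)\le\bar W_j,\qquad
\frac1{N_j}\sum_{Q\in\cQ_j}\exp\Big(\frac{u_Q^2}{4\tau^2s_j^2}\Big)\le\frac{3+\bar W_j}2.
\end{equation}

\medskip\noindent\textsc{Levels at which $\cE_j$ fails.}
Put $B_j=\|E_j\|_\infty$ on $\cC_J\cap\cE_j^c$, and $B_j=0$ otherwise. By (\ref{eq:orlicz}), $B_j\le2\tau s_j\sqrt{\log(N_j\bar W_j)}\,1_{\cE_j^c}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:noise} give
\[
(\E B_j^q)^{1/q}\lesssim s_j\sqrt{j+1}\,N_j^{-k_0/(2q)}\le n^{-1/2}\sqrt{j+1}\,N_j^{-1/2}.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:bad}
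\sum_{j\le J}(\E B_j^q)^{1/q}\lesssim n^{-1/2}.
\end{equation}

\medskip\noindent\textsc{Levels at which $\cE_j$ holds.}
We give two bounds on $E_j$. First, $(a_Q-\|g_j\|_\infty)_+\le\zeta_Q$, so by (\ref{eq:orlicz}) the value $t=\|g_j\|_\infty$ is feasible in (\ref{eq:level}). Thus $\hat t_j\le\|g_j\|_\infty$, and (\ref{eq:bias}) gives
\begin{equation}\label{eq:fine}
\|E_j\|_\infty\le2\|g_j\|_\infty\lesssim2^{-j\beta}.
\end{equation}
Second, on $\cC_J\cap\cE_j$ define
\[
H_j(x)=\sum_{Q\in\cQ_j}\big(1+2^j\dist(x,Q)\big)^{-(d+1)}\exp\Big(\frac{u_Q^2}{4\tau^2s_j^2}\Big),
\]
and put $H_j=0$ otherwise. Each weight has integral at most $C/N_j$, so $\int_\Omega H_j\le C$ by (\ref{eq:orlicz}). Keeping only the cube that contains $y$ and taking logarithms, we find
\begin{equation}\label{eq:coarse}
|E_j(y)|\le Cs_j\Big[\sqrt{\log(1+H_j(x))}+\sqrt{\log(1+2^j\|x-y\|)}\Big]\quad\text{for all }x,y\in\Omega.
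\end{equation}

\medskip\noindent\textsc{Constructing the final bound.}
With $C$ as in (\ref{eq:coarse}), define
\[
\Gamma(x)=L1_{\cC_J^c}+\sum_{j\le J}B_j+C\sum_{j\le J:\,2^{-j}\ge h}s_j\sqrt{\log(1+H_j(x))}.
\]
We have $\log^{q/2}(1+H_j)\lesssim1+H_j$ and $\sum_{2^{-j}\ge h}s_j\lesssim(nh^d)^{-1/2}=h^\beta$. With (\ref{eq:design}), (\ref{eq:bad}) and Minkowski's inequality, this gives $(\E\|\Gamma\|_q^q)^{1/q}\lesssim h^\beta$.

If $\cC_J$ fails, (\ref{eq:pathwise}) holds because $|f|\le L$. Otherwise, fix $x,y$ and put
\[
\Lambda=\log(e+\|x-y\|/h),\qquad\bar h=(\Lambda/n)^{1/(2\beta+d)}\ge h.
\]
The levels at which $\cE_j$ fails contribute at most $\sum_jB_j$. At the other levels, use (\ref{eq:coarse}) if $2^{-j}\ge\bar h$, and (\ref{eq:fine}) if $2^{-j}<\bar h$. In the first case $\log(1+2^j\|x-y\|)\le\Lambda$. Hence
\[
|\hat f(y)-f(y)|\le\Gamma(x)+C\sqrt{\frac{\Lambda}{n\bar h^d}}+C\bar h^\beta+C2^{-J\beta}\le\Gamma(x)+C\bar h^\beta,
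\]
where we used $2^{-J}\lesssim(\log^2n/n)^{1/d}\lesssim h$. This is (\ref{eq:pathwise}).

\subsection{Completing the proof}

The last term of (\ref{eq:pathwise}) is at most $Ch^\beta\sqrt\Lambda$. Since $\sqrt\Lambda\lesssim1+(\|x-y\|/h)^\alpha$ and $h^{\beta-\alpha}\le1$, the continuity of $f$ gives
\[
|\hat f(y)-f(x)|\le\Gamma(x)+Ch^\beta+C\|x-y\|^\alpha\quad\text{for all }x,y\in\Omega.
\]
Replace $y$ by $T(y)$ and take the supremum over $y\in A(x)$:
\[
\sup_{y\in A(x)}|\hat f(T(y))-f(x)|\le\Gamma(x)+Ch^\beta+C\Delta_{A,T}(x)^\alpha.
\]
Raising this to a power $q\le q_{\max}$, integrating against $\mu\le\mu_{\max}$ and taking expectations proves Theorem~\ref{theo:upper} for finite $q$.

Next, bound $\|x-y\|$ by $\sqrt d$ in (\ref{eq:pathwise}) and integrate over $x$. This gives $\|\hat f-f\|_\infty\le\|\Gamma\|_1+C(\log n/n)^{\beta/(2\beta+d)}$. As $q_{\max}\ge2$,
\begin{equation}\label{eq:sup}
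\E\|\hat f-f\|_\infty^2\lesssim(\log n/n)^{\frac{2\beta}{2\beta+d}}.
\end{equation}
The adversarial sup-norm loss of $\hat f\circ T$ is at most $\|\hat f-f\|_\infty+C\|\Delta_{A,T}\|_\infty^\alpha$, which settles $q=\infty$. The last assertion of Theorem~\ref{theo:upper} follows from Lemma~\ref{lem:purifier}. Taking $T$ to be the identity gives (\ref{eq:adaptive}).\qed

\section{Proof of Theorem~\ref{theo:exact}}

We keep the notation $b$ and $D$ of Section~\ref{sec:exact_lower}, where the lower bound was proved. Write $\cL(g)=\sup_x\sup_{y\in A(x)}|g(y)-f(x)|$. The midrange of a bounded set of numbers is the average of its supremum and infimum. Note that $y\in A(x)$ if and only if $x\in A(y)$.

\subsection{Proof of the upper bound}

\noindent\textsc{The case where $r/b\to\infty$.}
We use the plug-in rule of \citet{PengYang2024}. At $y$, predict the midrange of $\hat f$ over the rational points of $A(y)$, which are dense in $A(y)$. This differs from the midrange of $f$ over $A(y)$ by at most $\|\hat f-f\|_\infty$. So its loss is at most $LD^\beta/2+\|\hat f-f\|_\infty$. By (\ref{eq:sup}) and (\ref{eq:vn}), its maximal risk is at most $(1+o(1))v_n$.

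\medskip\noindent\textsc{The case where $r=O(b)$.}
Fix $\eta\in(0,1)$, and put $v=(1+\eta)^2v_n$ and $\varrho=(2v/L)^{1/\beta}\asymp b$. Constants may now depend on $\eta$ and on the bound for $r/b$.

Partition $\Omega$ into equal cubes with side of order $b$, small enough that every function in $\cF(\beta,L)$ varies by at most $\eta v_n$ on each cube. From each ordered pair of cubes that contains a confusable pair, select one such pair $(x,x')$. Let $\mathcal K$ be the finite family of the corresponding kernels $K_{v,x,x'}$. Define
\[
\cG=\bigg\{g\in\cF(\beta,L):\Big|\sum_{i=1}^nK(X_i)\big(Y_i-g(X_i)\big)\Big|<\sum_{i=1}^nK(X_i)^2\ \text{ for all }K\in\mathcal K\bigg\}.
\]
Let $f^\sharp(y)$ be the midrange of $\{g(x):g\in\cG,\ x\in A(y)\}$, or zero if $\cG$ is empty. The set $\cG$ is relatively open for the supremum norm. So $g$ may be restricted to a countable dense subset of $\cF(\beta,L)$, and $f^\sharp$ is Borel.

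\medskip\noindent\textsc{The loss when $f\in\cG$.}
Let $g,g'\in\cG$, and let $(x,x')$ be a selected pair with kernel $K$. Suppose that $g(x)-g'(x')\ge2v$. The H\"older condition then gives $g-g'\ge2K$ wherever $K>0$. Hence
\[
\sum_iK(X_i)\big(g(X_i)-g'(X_i)\big)\ge2\sum_iK(X_i)^2,
\]
which contradicts the definition of $\cG$. It follows that $g(x)-g'(x')\le2v+2\eta v_n$ for every confusable pair, selected or not. Any two points of $A(y)$ are confusable. Therefore
\begin{equation}\label{eq:sharp}
\cL(f^\sharp)\le v+\eta v_n\quad\text{whenever }f\in\cG.
\end{equation}

\medskip\noindent\textsc{The probability that $f\notin\cG$.}
Fix $K\in\mathcal K$. Apply the sub-Gaussian tail bound given the design, and use $K\le v\to0$. The probability that $f$ violates the constraint for $K$ is at most
\begin{equation}\label{eq:violate}
2\,\E\exp\Big(-\frac1{2\sigma^2}\sum_iK(X_i)^2\Big)\le2\exp\Big(-(1-o(1))\frac{n\mu_{\min}}{2\sigma^2}\int_\Omega K^2\Big),
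\end{equation}
uniformly in $K$ and in the distribution.

Say that a selected pair $(x,x')$ has type $k$ if exactly $k$ coordinates of $x$ are within $\varrho$ of $\{0,1\}$. Since $D=O(b)$, there are $O(b^{-(d-k)})=O(n^{(d-k)/(2\beta+d)})$ pairs of type $k$. After a symmetry of the cube, such a pair belongs to $\Pi_k$. Its kernel vanishes outside $B_2(x,\varrho)$, so $\int_\Omega K^2=\int_{O_k}K^2$.

Let $k<d$. The value $(1+\eta)v_n$ is not admissible, and $K\ge(1+\eta)K_{(1+\eta)v_n,x,x'}$. Thus $\int_\Omega K^2\ge(1+\eta)^2(d-k)\varepsilon_n^2$. For large $n$, (\ref{eq:violate}) is then at most $2n^{-(1+\eta)(d-k)/(2\beta+d)}$.

There are $O(1)$ pairs of type $d$. For these, (\ref{eq:cone}) and $v-LD^\beta/2\ge\eta v_n$ give $\int_\Omega K^2\ge c\log n/n$, so (\ref{eq:violate}) is at most $2n^{-c}$. A union bound over all types gives $\PP(f\notin\cG)\lesssim n^{-c}$ for some $c>0$.

\medskip\noindent\textsc{Completing the proof.}
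The final estimator is $\check f=\hat f+[f^\sharp-\hat f]_{v_n\log n}$. By (\ref{eq:sup}) and $r=O(b)$, we have $\E\cL(\hat f)^2\lesssim v_n^2$. So the event
\[
\cE=\{f\in\cG\}\cap\{\cL(\hat f)\le(v_n\log n)/2\}
\]
satisfies $\PP(\cE^c)\lesssim1/\log^2n$. On $\cE$, for large $n$, we have $\|f^\sharp-\hat f\|_\infty\le\cL(f^\sharp)+\cL(\hat f)\le v_n\log n$, and so $\check f=f^\sharp$. In all cases $\cL(\check f)\le\cL(\hat f)+v_n\log n$. By (\ref{eq:sharp}) and the Cauchy--Schwarz inequality,
\[
\sup_{\cP(\beta)}\E\cL(\check f)\le\big[(1+\eta)^2+\eta\big]v_n+Cv_n/\log n.
\]
Letting $n\to\infty$ and then $\eta\downarrow0$ proves the upper bound.

\subsection{Proof of the formula for $p\le2$}

Let $I(v)$ denote the left side of (\ref{eq:explicit}). For $a,a'\ge0$,
\[
(v-a-a')_+^2=2\iint1\{u>a,\ u'>a',\ u+u'<v\}\,du\,du'.
\]
So $\int_{\R^d}K_{v,x,x'}^2$ is a mixture of volumes of intersections of two Euclidean balls centered at $x$ and $x'$. It is therefore a nonincreasing function of $\|x-x'\|$. When $p\le2$, every pair in $\Pi_k$ has $\|x-x'\|\le2r$, so this integral is at least $I(v)$.

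Replacing the first $k$ coordinates of $z$ by their absolute values does not increase its distance to any point of $O_k$. Hence
\[
\int_{O_k}K_{v,x,x'}^2\ge2^{-k}\int_{\R^d}K_{v,x,x'}^2\ge2^{-k}I(v).
\]
For $k<d$, equality holds for the pair $(re_d,-re_d)\in\Pi_k$. By (\ref{eq:admissible}), $v$ is admissible if and only if
\[
I(v)\le\max_{0\le k<d}2^k(d-k)\,\varepsilon_n^2=2^{d-1}\varepsilon_n^2.
\]
The function $I$ is continuous and unbounded, vanishes at zero, and is strictly increasing where it is positive. So $v_n$ is the unique solution of (\ref{eq:explicit}).\qed

\end{document}
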